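\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\links}{\mathcal{L}}

\title{Worst-case convergence rate of Tomlin's HOTS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomlin's HOTS algorithm ranks web pages by the dual variables of a maximum entropy flow, in which a share $1-\alpha$ of the traffic goes through an artificial node. Fercoq proved that it converges linearly, at an asymptotic rate $|\lambda_2|$ given by the Jacobian at the unknown solution. He observed that this rate deteriorates on large graphs.

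We prove a global bound that depends only on $\alpha$ and on the size of the graph, and we show that it is optimal. Let $\ell=\lceil(2\alpha-1)/(1-\alpha)\rceil$ and $\alpha\notin\{2/3,3/4,4/5\}$. On every graph with $n$ pages, at most $m\geq n$ links and at least one cycle, HOTS computes all the scores to relative accuracy $\varepsilon$ in $O(n\,m^{(\ell-1)/2}\log(n/\varepsilon))$ iterations. The worst value of $1/(1-|\lambda_2|)$ is $\Theta(n\,m^{(\ell-1)/2})$, which is $\Theta(n^8)$ for dense graphs and $\alpha=0.9$. We obtain explicit polynomial bounds in all the other cases where the HOTS vector exists.

We also study the normalized HOTS algorithm, which was introduced to remove the dependence on the size of the graph. It always converges, but for the same values of $\alpha$ its worst value of $1/(1-|\lambda_2|)$ is $\Theta(n^{(\ell+1)/2})$.
\end{abstract}

\section{Introduction}

A link-based ranking gives a score to each web page using only the web graph. In the HOTS ranking of Tomlin~\cite{Tomlin}, the traffic on this graph is modelled by a circulation of maximal entropy. An artificial node is joined to all the pages and carries a prescribed flow $1-\alpha$, where $1/2<\alpha<1$. The score, or temperature, of a page is the exponential of the multiplier of its conservation constraint. Tomlin computes the scores by a fixed point iteration that rescales all the pages simultaneously.

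Knight~\cite{Knight} pointed out that this iteration came without a convergence proof, and Fercoq~\cite{Fercoq} supplied one. His main theorem states that, if the flow problem is strictly feasible, the iterates converge linearly at the rate $|\lambda_2|$, the largest modulus of a nontrivial eigenvalue of the Jacobian at the solution. The theorem bounds neither $1/(1-|\lambda_2|)$ nor the time needed to reach the linear regime. For $\alpha=0.9$, Fercoq measured rates $0.946$, $0.995$ and $0.9994$ on three crawls of increasing size. This contrasts with PageRank~\cite{BrinPage}, whose rate is at most its damping factor on every graph. He proposed a normalized algorithm whose measured rates stayed below $0.99$, and left its theoretical study open. We know of no later bound for either algorithm.

More is known about related iterations. For Osborne's matrix balancing algorithm~\cite{Osborne}, which rescales one node at a time, there are bounds polynomial in $1/\varepsilon$ on the time to reach a total imbalance $\varepsilon$. They are due to Ostrovsky, Rabani and Yousefi~\cite{ORY}, Altschuler and Parrilo~\cite{AP}, and Cai, Altschuler and Diakonikolas~\cite{CAD}. Peyr\'e~\cite{Peyre} gives sublinear rates for Bregman projections, with an application to entropic flows on graphs. He~\cite{He} shows that the spectral gap at the solution governs the whole trajectory of the Sinkhorn--Knopp algorithm. Among ranking methods, Peserico and Pretto~\cite{PP} construct graphs on which HITS is slow. These results do not apply to HOTS. Its simultaneous update can oscillate, and the prescribed flow through the artificial node couples all the pages, so that the iteration need not contract Hilbert's metric~\cite[Remark~4]{Fercoq}.

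In this paper, we determine the worst-case rate of HOTS. It is governed by the mean number $(2\alpha-1)/(1-\alpha)$ of links followed between two visits to the artificial node. Let $\ell$ be this number rounded up, and consider a graph with $n$ pages and at most $m$ links, $n\le m\le n^2$. Under the hypothesis of Fercoq's theorem, we prove a decrease of the dual gap that holds at every point (Theorem~\ref{thm:main}). It implies that $O(T\log(n/\varepsilon))$ iterations from the uniform vector give every score to relative accuracy $\varepsilon$, where $T$ is explicit and polynomial in $n$. We have
\[
 T=O\bigl(n\,m^{(\ell-1)/2}\bigr)
\]
whenever $(2\alpha-1)/(1-\alpha)$ is not an integer, and whenever $\alpha>4/5$ and the graph has a cycle. This order is attained (Theorem~\ref{thm:lower}). In the remaining cases our upper and lower bounds do not match. For the normalized algorithm, we show that the worst case is that of HOTS on sparse graphs (Theorem~\ref{thm:norm}). Thus normalization removes the effect of the density, but not that of the number of pages. Table~\ref{tab} gives some values.

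\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\alpha<2/3$ & $\alpha=0.7$ & $\alpha=0.85$ & $\alpha=0.9$\\
\hline
HOTS & $n$ & $n^2$ & $n^5$ & $n^8$\\
HOTS, $O(n)$ links & $n$ & $n^{3/2}$ & $n^3$ & $n^{9/2}$\\
Normalized HOTS & $n$ & $n^{3/2}$ & $n^3$ & $n^{9/2}$\\
\hline
\end{tabular}
\caption{Exact order of the largest value of $1/(1-|\lambda_2|)$ over the graphs with $n$ pages and at least one cycle.}
\label{tab}
\end{table}

Section~\ref{sec:hots} recalls the algorithm and characterizes the graphs that have a HOTS vector. Section~\ref{sec:lyap} measures the progress made by one iteration. In Section~\ref{sec:poinc}, we cut the graph into levels of temperature and deduce a Poincar\'e inequality. Section~\ref{sec:rate} proves the upper bound and Section~\ref{sec:slow} the lower bound. Section~\ref{sec:norm} treats the normalized algorithm.

\section{The effective HOTS algorithm}
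\label{sec:hots}

We fix $\alpha\in(1/2,1)$ and put
\[
 \gamma=\frac{1-\alpha}{2\alpha-1},\qquad \ell=\lceil1/\gamma\rceil,\qquad \ell'=\lfloor1/\gamma\rfloor+1 .
\]
The letter $C$ denotes positive constants that depend only on $\alpha$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. For $p\in\R^n$, let $\osc(p)=\max_ip_i-\min_ip_i$.

Let $A\ne0$ be a nonnegative $n\times n$ matrix. The elements of $[n]$ are the \emph{pages}, and $ij$ is a \emph{link} of weight $A_{ij}$ if $A_{ij}>0$. Walks, paths and cycles are directed, and a loop is a cycle. We split the artificial node into a source $s$ and a sink $t$. The set $E$ of \emph{arcs} consists of the set $\links$ of links and of the arcs $si$ and $it$, $i\in[n]$, with $A_{si}=A_{it}=1$. For a function $w$ on $E$ and $S\subseteq E$, we write $w(S)$ for the sum of $w$ over $S$.

Tomlin's problem is to maximize $-\sum_E\rho_{ij}(\log(\rho_{ij}/A_{ij})-1)$ over the flows $\rho\geq0$ that are conserved at every page and satisfy
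\[
 \rho(E)=1,\qquad \sum_i\rho_{si}=\sum_i\rho_{it}=1-\alpha .
\]
For $p\in\R^n$, define
\[
 Z=\sum_{ij\in\links}A_{ij}e^{p_i-p_j},\qquad U=\sum_ie^{p_i},\qquad V=\sum_ie^{-p_i},\qquad W=\sqrt{UV}.
\]
Once the multipliers of the three global constraints are eliminated, the dual function is, up to an additive constant and the factor $2\alpha-1$, the convex function
\[
 \Phi(p)=\log Z+2\gamma\log W
\]
(see \cite[Lemmas 4.1 and 4.2]{Fercoq}). The algorithm takes the following form \cite[proof of Theorem~4.5]{Fercoq}.

\begin{algo}[Effective HOTS \cite{Tomlin}]
Given $p^0\in\R^n$, iterate $p^{k+1}=F(p^k)$, where
\[
 F_i(p)=\frac12\log\frac{\sum_{j\in[n]}A_{ji}e^{p_j}+\gamma Z/V}{\sum_{j\in[n]}A_{ij}e^{-p_j}+\gamma Z/U}.
\]
\end{algo}

A \emph{HOTS vector} is a vector $e^{p^*}$ with $F(p^*)=p^*$. We shall improve the following result.

\begin{theorem}[{\cite[Theorems 4.5 and 4.6]{Fercoq}}]
\label{thm:fercoq}
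Suppose that some feasible flow is positive on all of $E$. Then $F$ has a fixed point $p^*$, unique up to an additive constant. The eigenvalues of $\nabla F(p^*)$ are real and lie in $(-1,1]$, and the eigenvalue $1$ is simple. The iterates converge linearly, at the asymptotic rate $|\lambda_2|$, the largest modulus of the other eigenvalues.
\end{theorem}

To each $p$ we associate the function $w$ on $E$ given by
\[
 w_{ij}=\frac{A_{ij}e^{p_i-p_j}}{Z}\quad(ij\in\links),\qquad
 w_{si}=\frac{\gamma e^{-p_i}}{V},\qquad w_{it}=\frac{\gamma e^{p_i}}{U}.
\]
It satisfies
\begin{equation}\label{eq:w}
 w(\links)=1,\qquad \sum_iw_{si}=\sum_iw_{it}=\gamma,\qquad w_{si}w_{it}=\gamma^2/W^2 .
\end{equation}
Let $r_i$ be the outflow and $c_i$ the inflow of $w$ at page $i$, counting all the arcs of $E$. Then
\[
 \nabla\Phi(p)=r-c,\qquad F(p)=p+h,\qquad\text{where } h_i=\tfrac12\log(c_i/r_i).
\]
So the fixed points of $F$ are the minimizers of $\Phi$. Adding a constant to $p$ changes none of $Z,W,\Phi,w,h$. We may therefore assume that $p$ is \emph{centered}, meaning that $U=V=W$. In that case $\norm{p}_\infty\le\log W$. In all cases $\osc(p)\le2\log W$.

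The hypothesis of Theorem~\ref{thm:fercoq} can be read off the graph.

\begin{proposition}
\label{prop:exist}
The following are equivalent: \textup{(a)} some feasible flow is positive on all of $E$; \textup{(b)} there is a walk with more than $1/\gamma$ links; \textup{(c)} $F$ has a fixed point.
\end{proposition}

\begin{proof}
Assume (a), and let $\rho$ be such a flow divided by $2\alpha-1$. If there is a cycle, (b) holds. Otherwise, let $\tau_i$ be the largest number of links of a path ending at $i$. By conservation,
\[
 1=\rho(\links)\le\sum_{ij\in\links}\rho_{ij}(\tau_j-\tau_i)=\sum_i\tau_i(\rho_{it}-\rho_{si})<\gamma\max_i\tau_i ,
\]
which gives (b). Assume (b), and multiply the inequalities $Z\geq A_{ij}e^{p_i-p_j}$ along a walk with $\ell'$ links. If $a$ is the product of their weights, we get
\begin{equation}\label{eq:walk}
 Z^{\ell'}\geq a\,e^{-\osc(p)}\geq a\,W^{-2}.
\end{equation}
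Hence $\Phi(p)\geq(\gamma-1/\ell')\osc(p)+(\log a)/\ell'$. As $\gamma>1/\ell'$, the function $\Phi$ has a minimizer, which gives (c). Finally, at a fixed point, $(2\alpha-1)w$ is feasible and positive.
\end{proof}

In Sections~\ref{sec:lyap} to~\ref{sec:rate} we assume these conditions. Multiplying $A$ by a positive constant does not change $F$, so we may also assume:
\begin{itemize}
\item[(H)] If there is a cycle, every set of links that meets all the cycles has total weight at least $1$. If there is no cycle, every link has weight at least $1$.
\end{itemize}
Adjacency matrices satisfy (H). We fix any number $m\geq\max(3,n,\sum_{\links}A_{ij})$ and define
\begin{equation}\label{eq:T}
 \Lambda=\log m,\qquad N=n\,m^{(\ell-1)/2},\qquad T=N+K\Lambda^3,
\end{equation}
where
\[
 K=\begin{cases}
 1&\text{if $1/\gamma$ is not an integer},\\
 nm&\text{if $1/\gamma$ is an integer and there is a cycle},\\
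 n^{3/2}m^{(\ell+1)/2}&\text{if $1/\gamma$ is an integer and there is no cycle}.
 \end{cases}
\]

\section{Decrease of the Lyapunov function}
\label{sec:lyap}

Fercoq proved that an iteration does not increase the dual function. His argument writes the update as the midpoint of a row scaling and a column scaling \cite[Theorem~3.9]{Fercoq}. We use the same two scalings and keep the remainder. It is a squared Hellinger distance, as in the analysis of Osborne's algorithm in~\cite{AP}.

Put $h_s=h_t=0$ and, for $ij\in E$,
\[
 w'_{ij}=w_{ij}e^{2h_i},\qquad w''_{ij}=w_{ij}e^{-2h_j},\qquad
 D=D(p)=\sum_E\Bigl(\sqrt{w'_{ij}}-\sqrt{w''_{ij}}\Bigr)^2 .
\]
At a page $i$, the outflow of $w'$ is $c_i$ and the inflow of $w''$ is $r_i$. Moreover, $w'=w$ on the arcs leaving $s$, and $w''=w$ on the arcs entering $t$. Hence $w'(E)=w''(E)=1+2\gamma$ and $w'(\links)-1=\sum_i(w''_{it}-w'_{it})$. With the Cauchy--Schwarz inequality, this gives
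\begin{equation}\label{eq:tv}
 |w'(\links)-1|\le\norm{w'-w''}_1\le2\sqrt{(1+2\gamma)D}.
\end{equation}

\begin{lemma}
\label{lem:descent}
For every $p$,
\[
 \Phi(p)-\Phi(F(p))\geq\frac D2,\qquad
 D\geq\frac{8\gamma}{W}\sinh^2\frac{\norm h_\infty}{2}\geq\frac{2\gamma}{W}\norm h_\infty^2 .
\]
\end{lemma}

\begin{proof}
Using $\log x\le x-1$ three times,
\begin{align*}
 \Phi(p+h)-\Phi(p)&=\log\sum_{\links}w_{ij}e^{h_i-h_j}
 +\gamma\log\sum_i\frac{w_{it}}{\gamma}e^{h_i}+\gamma\log\sum_i\frac{w_{si}}{\gamma}e^{-h_i}\\
 &\le\sum_E\sqrt{w'_{ij}w''_{ij}}-(1+2\gamma)=-\frac D2 .
\end{align*}
The arcs $si$ and $it$ contribute $w_{si}(1-e^{-h_i})^2+w_{it}(e^{h_i}-1)^2$ to $D$. By the arithmetic-geometric mean inequality and \eqref{eq:w}, this is at least $8\gamma W^{-1}\sinh^2(h_i/2)$.
\end{proof}

\section{Levels of temperature and a Poincar\'e inequality}
\label{sec:poinc}

Every page exchanges a flow at least $\gamma/W$ with the artificial node. This suffices for our bound when $W\lesssim N$. We show in this section that, when $W$ is much larger than $N$ and $D$ is small, almost all the flow climbs through a small number of levels.

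Given integer levels $(\tau_i)_{i\in[n]}$, we say that a link $ij$ is \emph{rising} if $\tau_j>\tau_i$. We denote the set of rising links by $\links_+$ and the set of the other links by $\links_0$.

\begin{lemma}
\label{lem:cut}
Let $p$ be centered, let $q\geq1$ be an integer and let $\sigma>1$. Let $\tau_i$ be the number of the thresholds $(a-\frac{q+1}2)\log\sigma$, $a\in[q]$, that are smaller than $p_i$. Put $\hat w=\min(w,w')$ and $\mu_0=1-\hat w(\links_+)$. Then $w(\links_0)\le\mu_0\le1$ and
\begin{equation}\label{eq:cut}
 q\gamma-1+\mu_0\le\frac{qm}{\sigma Z}+\frac{2q\gamma\,n\,\sigma^{(q-1)/2}}{W}+2q\sqrt{(1+2\gamma)D}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $0\le\hat w\le w$. Put $\tau_s=0$, $\tau_t=q$ and $\check w=\min(w,w'')$. At a page $i$, the outflow of $\hat w$ and the inflow of $\check w$ both equal $\min(r_i,c_i)$. The inflow of $\check w$ at $t$ is $\gamma$. Since $|\hat w-\check w|\le|w'-w''|$,
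\[
 q\gamma=\sum_E\check w_{ij}\tau_j-\sum_E\hat w_{ij}\tau_i
 \le\sum_E\hat w_{ij}(\tau_j-\tau_i)+q\norm{w'-w''}_1 .
\]
We bound the positive terms of the last sum. The links with $\tau_j-\tau_i=1$ contribute at most $1-\mu_0$. A link with $\tau_j-\tau_i\geq2$ has $p_j-p_i>\log\sigma$, so $w_{ij}\le A_{ij}/(\sigma Z)$. These links contribute at most $qm/(\sigma Z)$. An arc $si$ contributes only if $p_i>-\frac{q-1}2\log\sigma$, and an arc $it$ only if $p_i\le\frac{q-1}2\log\sigma$. Each such arc has $w\le\gamma\sigma^{(q-1)/2}/W$, and there are at most $2n$ of them. We conclude with \eqref{eq:tv}.
\end{proof}

We apply this lemma twice, first with $q=\ell'$ and then with $q=\ell$.

\begin{lemma}
\label{lem:apriori}
There is $\delta\in(0,1]$, depending only on $\alpha$, such that $D(p)\le\delta$ implies
\begin{equation}\label{eq:Wbound}
 W\lesssim n\Bigl(\frac{m}{\min(1,Z)}\Bigr)^{(\ell'-1)/2}
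\end{equation}
and $\log W+|\log Z|+\osc(p)+\norm h_\infty\lesssim\Lambda$. If there is a cycle, then $Z\geq1$.
\end{lemma}

\begin{proof}
Take $q=\ell'$ and $\sigma=C_1m/\min(1,Z)$ in \eqref{eq:cut}. The left-hand side is at least $\ell'\gamma-1>0$. For $C_1$ large and $\delta$ small, the first and last terms on the right are each at most $(\ell'\gamma-1)/3$. This proves \eqref{eq:Wbound}.

If there is a cycle, the links with $p_i\geq p_j$ meet all the cycles, so $Z\geq1$ by (H). If there is none and $Z<1$, then \eqref{eq:walk}, (H) and \eqref{eq:Wbound} give $Z^{-\ell'}\le W^2\lesssim n^2(m/Z)^{\ell'-1}$, that is, $1/Z\lesssim n^2m^{\ell'-1}$. In all cases $\log(1/Z)\lesssim\Lambda$, and so $\log W\lesssim\Lambda$ by \eqref{eq:Wbound}. The other bounds follow from $\osc(p)\le2\log W$, from $Z\le me^{\osc(p)}$ and from Lemma~\ref{lem:descent}.
\end{proof}

\begin{lemma}
\label{lem:levels}
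If $D(p)\le\delta$, there are an integer $q$ with $1\le q\lesssim\Lambda$ and levels $\tau:[n]\to\{0,\dots,q\}$ such that $\mu=(w+w')(\links_0)$ satisfies
\[
 q\mu\lesssim\min\bigl(1,\;N/W+KD\bigr).
\]
\end{lemma}

\begin{proof}
Suppose first that there is no cycle and that every path has at most $\ell+\osc(p)$ links. Let $\tau_i$ be the largest number of links of a path ending at $i$, and let $q=\max_i\tau_i$. Then $\mu=0$, and $q\lesssim\Lambda$ by Lemma~\ref{lem:apriori}.

In the other cases, center $p$ and take the levels of Lemma~\ref{lem:cut} with $q=\ell$ and $\sigma=6\ell m$. We claim that
\begin{equation}\label{eq:mu0}
 \mu_0\geq w(\links_0)\geq\frac1{3Z}.
\end{equation}
If there is a cycle, the links with $p_i\geq p_j$ belong to $\links_0$ and have total weight at least $1$, which proves the claim. Otherwise, take a path with more than $\ell+\osc(p)$ links. By (H), it suffices to find on it a link of $\links_0$ with $p_j-p_i\le1$. Any link with $p_j\le p_i$ will do. If there is no such link, $p$ increases along the path. Then at most $\ell$ of its links are rising, and the others, more than $\osc(p)$ in number, have a total increase of at most $\osc(p)$. This proves \eqref{eq:mu0}.

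By \eqref{eq:mu0}, the first term on the right of \eqref{eq:cut} is at most $\mu_0/2$. Since $\ell\gamma\geq1$, we obtain $\mu_0\lesssim N/W+\sqrt D$. By \eqref{eq:tv},
\[
 w'(\links_0)\le w'(\links)-\hat w(\links_+)\le\mu_0+C\sqrt D ,
\]
so $\mu\lesssim N/W+\sqrt D$. Next, \eqref{eq:mu0} implies $Z\geq1/3$, so \eqref{eq:Wbound} gives $W\lesssim n\,m^{(\ell'-1)/2}\le KN$. Here we used that $\ell'=\ell$ if $1/\gamma$ is not an integer, and that otherwise $\ell'=\ell+1$ and $K\geq\sqrt m$. Therefore
\[
 \sqrt D\le N/W+WD/N\lesssim N/W+KD.
\]
Finally, $q\mu\le2\ell(1+2\gamma)\lesssim1$.
\end{proof}

The levels act as a drift function. It is classical that a drift function yields a Poincar\'e inequality (see for instance~\cite{BBCG}). We need a version that does not require $w$ to be conserved.

\begin{proposition}
\label{prop:poinc}
Suppose that $D(p)\le\delta$. For $f:[n]\cup\{s,t\}\to\R$ with $f_t=0$, put
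\[
 \mathcal E(f)=\sum_E\Bigl(\sqrt{w_{ij}+w'_{ij}}\,f_i-\sqrt{w_{ij}+w''_{ij}}\,f_j\Bigr)^2 .
\]
Then
\[
 \sum_{i\in[n]}(r_i+c_i)f_i^2\lesssim\Lambda^2\mathcal E(f)+\min\bigl(1,\;N/W+KD\bigr)\max_{i\in[n]}f_i^2 .
\]
\end{proposition}

\begin{proof}
Add $1$ to the levels of Lemma~\ref{lem:levels}, and put $\tau_s=0$ and $\tau_t=q+2$. Then $\tau_j-\tau_i\geq1$ on $E\setminus\links_0$, and $\tau_j-\tau_i\geq-q$ on $\links_0$. Let $x=w+w'$ and $y=w+w''$. At a page $i$, the outflow of $x$ and the inflow of $y$ both equal $r_i+c_i$. As $\tau_s=f_t=0$,
\[
 \sum_Ex_{ij}\tau_if_i^2=\sum_Ey_{ij}\tau_jf_j^2,\qquad
 S:=\sum_Ex_{ij}f_i^2\geq\sum_{i\in[n]}(r_i+c_i)f_i^2=\sum_Ey_{ij}f_j^2 .
\]
By the Cauchy--Schwarz inequality,
\[
 S-(q+1)\mu\max_{i\in[n]}f_i^2\le\sum_Ex_{ij}(\tau_j-\tau_i)f_i^2
 =\sum_E\tau_j\bigl(x_{ij}f_i^2-y_{ij}f_j^2\bigr)\le2(q+2)\sqrt{S\,\mathcal E(f)} .
\]
Thus $S\le4(q+2)^2\mathcal E(f)+2(q+1)\mu\max_{i\in[n]}f_i^2$, and Lemma~\ref{lem:levels} gives the result.
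\end{proof}

\section{The global convergence rate}
\label{sec:rate}

Let $G(p)=\Phi(p)-\min\Phi$ be the dual gap. Our aim is the inequality $G\lesssim TD$ for $D\le\delta$, which plays the role of Polyak's condition for gradient descent~\cite{Polyak}. An iteration can make little progress because it oscillates, or because $\Phi$ is flat. Each effect may cost a factor $T$, and we must show that the two costs add and do not multiply. The first lemma controls the oscillations.

\begin{lemma}
\label{lem:osc}
If $D(p)\le\delta$, then $\sum_ic_i\log(c_i/r_i)\lesssim TD$.
\end{lemma}

\begin{proof}
The function $\varphi(x)=|1-e^x|/\sqrt{1+e^{2x}}$ is even and at most $\min(1,|x|)$. Let $f_i=\varphi(h_i)$ for $i\in[n]\cup\{s,t\}$. Then $(r_i+c_i)f_i^2=(\sqrt{c_i}-\sqrt{r_i})^2$ at every page, and
\[
 \mathcal E(f)=\sum_Ew_{ij}\bigl(|1-e^{h_i}|-|1-e^{-h_j}|\bigr)^2\le D .
\]
Put $H=\norm h_\infty$. For $h_i\ne0$, the inequality $x\coth x\le1+|x|$ gives
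\[
 (c_i-r_i)\log\frac{c_i}{r_i}=2h_i\coth\frac{h_i}2\,(\sqrt{c_i}-\sqrt{r_i})^2\le(4+2H)(\sqrt{c_i}-\sqrt{r_i})^2 .
\]
Also $\sum_ir_i\log(r_i/c_i)\geq0$, since $r$ and $c$ have the same sum. By Proposition~\ref{prop:poinc} and $H\lesssim\Lambda$,
\[
 \sum_ic_i\log\frac{c_i}{r_i}\lesssim(1+H)\Bigl(\Lambda^2D+\Bigl(\frac NW+KD\Bigr)\min(1,H)^2\Bigr)
 \lesssim\Lambda^3D+K\Lambda D+\frac{NH^2}{W}.
\]
Finally, $H^2/W\lesssim D$ by Lemma~\ref{lem:descent}.
\end{proof}

The second lemma controls the multipliers of the global constraints. It explains why the integer values of $1/\gamma$ are special: only then can almost all the surfers follow the same number of links. Let $\chi_{ij}$ be $1$ on the links and $0$ on the other arcs.

\begin{lemma}
\label{lem:length}
Let $w$ be associated with a fixed point of $F$. For $f:[n]\cup\{s,t\}\to\R$ and $\beta\in\R$, put $\omega_{ij}=f_i-f_j-\beta\chi_{ij}$ and $Q=\sum_Ew_{ij}\omega_{ij}^2$. Then
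\[
 \beta^2+(f_s-f_t)^2\lesssim KQ .
\]
\end{lemma}

\begin{proof}
Since $w$ is conserved at every page,
\begin{equation}\label{eq:mean}
 |\gamma(f_s-f_t)-\beta|=\Bigl|\sum_Ew_{ij}\omega_{ij}\Bigr|\le\sum_Ew_{ij}|\omega_{ij}|\lesssim\sqrt Q .
\end{equation}
So it suffices to bound $\beta^2$.

\emph{Case 1: $1/\gamma$ is not an integer.} Start a random walk at $s$, and follow the arcs with probabilities proportional to $w$ until $t$ is reached. The expected numbers of visits to the pages satisfy $\nu_j=w_{sj}/\gamma+\sum_{i\in[n]}\nu_iw_{ij}/r_i$. The matrix $(w_{ij}/r_i)_{i,j\in[n]}$ has row sums less than $1$, so this system has a unique solution, which is $\nu=r/\gamma$. Hence the arc $ij$ is used $w_{ij}/\gamma$ times on average. In particular, the number $X$ of links of the walk has mean $1/\gamma$.

The sum of $\omega$ along the walk is $f_s-f_t-\beta X$. Let $X_0$ be an integer median of $X$. As a median minimizes the mean absolute deviation,
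\[
 |\beta|\,|1/\gamma-X_0|\le|\beta|\,\mathbb E|X-X_0|\le\mathbb E|f_s-f_t-\beta X|\le\frac1\gamma\sum_Ew_{ij}|\omega_{ij}|\lesssim\sqrt Q .
\]
The distance from $1/\gamma$ to the integers depends only on $\alpha$, so $\beta^2\lesssim Q$.

\emph{Case 2: $1/\gamma=\ell$.} We first find a link $ij$ such that
\begin{equation}\label{eq:triangle}
 \min(w_{si},w_{ij},w_{sj})\gtrsim\frac{\min(1,Z)}{nm}.
\end{equation}
If $W\le2n$, every arc $si$ has $w_{si}\geq\gamma/W^2\gtrsim n^{-2}$, and some link has $w_{ij}\geq n^{-2}$. This gives \eqref{eq:triangle}, since $m\geq n$. If $W>2n$, put $z_i=\max(0,w_{si}-w_{it})$ and $d_i=m/n+\sum_{j\in[n]}A_{ij}$. By \eqref{eq:w}, $\sum_iz_i\geq\gamma-n\gamma/W\geq\gamma/2$, whereas $\sum_i\sqrt{d_i}\le\sqrt{2nm}$. So some page $i$ has
\[
 z_i^2\gtrsim\frac{d_i}{nm}\geq\frac1{n^2}.
\]
By conservation, the links leaving $i$ carry a flow at least $z_i$. One of them therefore satisfies $w_{ij}\geq\frac12z_i(A_{ij}/d_i+1/n)$. Then $w_{si}\geq z_i\gtrsim1/n$, $w_{ij}\gtrsim n^{-2}$ and
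\[
 w_{sj}=\frac{Z\,w_{si}w_{ij}}{A_{ij}}\geq\frac{Zz_i^2}{2d_i}\gtrsim\frac Z{nm}.
\]
This proves \eqref{eq:triangle}. Since $\beta=\omega_{sj}-\omega_{si}-\omega_{ij}$, we get
\begin{equation}\label{eq:beta1}
 \beta^2\lesssim\frac{nm}{\min(1,Z)}\,Q .
\end{equation}
This is enough if $Z\geq1$, and in particular if there is a cycle.

Suppose finally that there is no cycle and that $Z<1$. Take a path with $\ell'=\ell+1$ links, and extend it to a path from $s$ to $t$. By (H) and \eqref{eq:Wbound}, the product of $w$ along it is at least
\[
 \frac{\gamma^2}{W^2Z^{\ell+1}}\gtrsim\frac1{n^2m^\ell Z}.
\]
All the factors are at most $\max(1,\gamma)$. So each of them is $\gtrsim1/(n^2m^\ell Z)$, and $n^2m^\ell Z\gtrsim1$. Summing $\omega$ along the path gives $(f_s-f_t-(\ell+1)\beta)^2\lesssim n^2m^\ell ZQ$, while \eqref{eq:mean} gives $(f_s-f_t-\ell\beta)^2\lesssim Q$. Hence $\beta^2\lesssim n^2m^\ell ZQ$. The geometric mean of this bound and \eqref{eq:beta1} is $\beta^2\lesssim KQ$.
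\end{proof}

\begin{proposition}
\label{prop:PL}
If $D(p)\le\delta$, then $G(p)\lesssim T\,D(p)$.
\end{proposition}

\begin{proof}
Let $p$ and a fixed point $p^*$ be centered. A star marks the quantities associated with $p^*$. Put
\[
 \beta=\log\frac Z{Z^*},\qquad\eta=\log\frac W{W^*},\qquad g_i=p_i-p_i^*\ \ (i\in[n]),\qquad g_s=-\eta,\qquad g_t=\eta .
\]
Then $G=\beta+2\gamma\eta$ and, on every arc,
\[
 \omega_{ij}:=\log(w_{ij}/w^*_{ij})=g_i-g_j-\beta\chi_{ij}.
\]
Lemma~\ref{lem:apriori}, applied to $p$ and to $p^*$, gives $\norm g_\infty+\norm\omega_\infty\lesssim\Lambda$. Let $\psi(x)=x(e^x-1)\geq0$ and
\begin{equation}\label{eq:J}
 J:=\sum_Ew^*_{ij}\psi(\omega_{ij})=\sum_E(w_{ij}-w_{ij}^*)\omega_{ij}=\sum_{i\in[n]}(r_i-c_i)g_i .
\end{equation}
The last equality uses \eqref{eq:w} and $r^*=c^*$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:flat}
 \beta^2+\eta^2+\sum_{i\in[n]}r_ig_i^2\lesssim TJ .
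\end{equation}
Since $\psi(x)\geq x^2/(1+|x|)$, we have $Q:=\sum_Ew^*_{ij}\omega_{ij}^2\lesssim\Lambda J$. By Lemma~\ref{lem:length}, $\beta^2+\eta^2\lesssim K\Lambda J$.

Consider a page with $|g_i|>2|\eta|$. The numbers $\omega_{si}=-\eta-g_i$ and $\omega_{it}=g_i-\eta$ have opposite signs and moduli at least $|g_i|/2$. The function $\psi$ decreases on $(-\infty,0]$, increases on $[0,\infty)$, and satisfies $\psi(x)\psi(-x)=4x^2\sinh^2(x/2)\geq x^4$. By \eqref{eq:w},
\[
 J\geq w^*_{si}\psi(\omega_{si})+w^*_{it}\psi(\omega_{it})\geq\frac{2\gamma}{W^*}\Bigl(\frac{g_i}2\Bigr)^2 .
\]
Hence $\max_ig_i^2\lesssim\eta^2+W^*J$. We now apply Proposition~\ref{prop:poinc} at $p^*$, where $D=0$, to $f=g-\eta$. There $\mathcal E(f)=2\sum_Ew^*_{ij}(g_i-g_j)^2\le4(Q+\beta^2)\lesssim K\Lambda J$, so
\[
 \sum_{i\in[n]}r_i^*g_i^2\lesssim\eta^2+K\Lambda^3J+\min(1,N/W^*)(\eta^2+W^*J)\lesssim TJ .
\]
On every arc, $w\le2w^*+2(\sqrt w-\sqrt{w^*})^2$ and $(\sqrt w-\sqrt{w^*})^2\le(w-w^*)\omega$. Therefore $\sum_ir_ig_i^2\le2\sum_ir_i^*g_i^2+2\norm g_\infty^2J$, which proves \eqref{eq:flat}.

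\emph{Step 2.} From the outflows of $w'$, the inflows of $w''$ and \eqref{eq:J}, we get
\[
 \sum_Ew''_{ij}g_j-\sum_Ew'_{ij}g_i=J+2\gamma\eta .
\]
Add $\beta$ to both sides and substitute $g_i=g_j+\omega_{ij}+\beta\chi_{ij}$. This gives the identity
\begin{equation}\label{eq:key}
 J+G=\sum_E(w''_{ij}-w'_{ij})g_j+\beta\bigl(1-w'(\links)\bigr)-\sum_Ew'_{ij}\omega_{ij}.
\end{equation}
We have
\[
 w''-w'=2\sqrt{w''}\bigl(\sqrt{w''}-\sqrt{w'}\bigr)-\bigl(\sqrt{w''}-\sqrt{w'}\bigr)^2,
 \qquad \sum_Ew''_{ij}g_j^2=\sum_{j\in[n]}r_jg_j^2+\gamma\eta^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:flat}, the first term of \eqref{eq:key} is $\lesssim\sqrt{TJD}+\Lambda D$. By \eqref{eq:tv} and \eqref{eq:flat}, the second is $\lesssim\sqrt{TJD}$. For the third, $w'$ and $w^*$ have the same total mass, so $\sum_Ew'\log(w'/w^*)\geq0$. By Lemma~\ref{lem:osc},
\[
 -\sum_Ew'_{ij}\omega_{ij}=\sum_Ew'_{ij}\log\frac{w'_{ij}}{w_{ij}}-\sum_Ew'_{ij}\log\frac{w'_{ij}}{w^*_{ij}}
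 \le\sum_{i\in[n]}c_i\log\frac{c_i}{r_i}\lesssim TD .
\]
Altogether $J+G\le C\sqrt{TJD}+CTD\le J+(C^2/4+C)TD$.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that there is a walk with more than $1/\gamma$ links. Scale $A$ so that \textup{(H)} holds, and let $T$ be given by \eqref{eq:T}. There is a constant $C$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For every $p\in\R^n$,
\[
 G(F(p))\le G(p)-\frac1C\min\Bigl(1,\frac{G(p)}T\Bigr).
\]
\item[\textup{(ii)}] For every $p^0\in\R^n$, the effective HOTS algorithm converges to a fixed point $p^\infty$. For $0<\varepsilon\le1$, we have $\norm{p^k-p^\infty}_\infty\le\varepsilon$ as soon as
\[
 k\geq C\bigl(\osc(p^0)+T\log(m/\varepsilon)\bigr).
\]
\item[\textup{(iii)}] $|\lambda_2|\le1-1/(CT)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:descent}, $G$ decreases by at least $D/2$. Either $D>\delta$, or $D\gtrsim G/T$ by Proposition~\ref{prop:PL}.

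(ii) We have $Z\le me^{\osc(p)}$ and $W\le ne^{\osc(p)}$ for every $p$, and $\min\Phi\geq-C\Lambda$ by Lemma~\ref{lem:apriori}. So $G(p^0)\lesssim\Lambda+\osc(p^0)$. By (i), there is $k_0\lesssim\Lambda+\osc(p^0)$ such that
\[
 G(p^k)\le T\exp\bigl(-(k-k_0)/(CT)\bigr)\qquad(k\geq k_0).
\]
Since $D\le2G$ and $\log T\lesssim\Lambda$, we have $D(p^k)\le\delta$ for all $k\geq k_0+CT\Lambda$. For these $k$, Lemmas~\ref{lem:descent} and~\ref{lem:apriori} give
\[
 \norm{p^{k+1}-p^k}_\infty^2\le\frac{W(p^k)D(p^k)}{2\gamma}\le m^CG(p^k).
\]
Summing the geometric series, we see that $(p^k)$ converges, necessarily to a fixed point $p^\infty$, and that $\norm{p^k-p^\infty}_\infty\le m^C\exp(-(k-k_0)/(CT))$ with a larger $C$. This proves (ii).

(iii) Let $\lambda\ne1$ be an eigenvalue of $\nabla F(p^*)$. It is real by Theorem~\ref{thm:fercoq}. Let $x$ be a real eigenvector. It is not constant, because $F$ commutes with the addition of constants. So $\kappa=x^T\nabla^2\Phi(p^*)x$ is positive: the term $\gamma\log U$ contributes a positive variance, and the other terms are convex. As $u\to0$,
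\[
 G(p^*+ux)=\tfrac12\kappa u^2+o(u^2),\qquad G(F(p^*+ux))=\tfrac12\kappa\lambda^2u^2+o(u^2).
\]
By (i), $\lambda^2\le1-1/(CT)$, and (iii) follows after doubling $C$.
\end{proof}

\begin{remark}
\label{rem:TN}
Let $m\le n^2$. If $1/\gamma$ is not an integer, then $K\Lambda^3\lesssim n\le N$. If $1/\gamma$ is an integer at least $4$ and there is a cycle, then $K\Lambda^3\lesssim nm^{3/2}\le N$. In both cases $T\asymp N$. For graphs with a cycle, this leaves only $\alpha\in\{2/3,3/4,4/5\}$, where $T\asymp nm\log^3m$.
\end{remark}

\section{Graphs on which HOTS is slow}
\label{sec:slow}

Our examples have a large acyclic part whose paths have only $\ell-1<1/\gamma$ links. A constant share of the traffic must then go around a few short cycles. The temperatures spread out to make this happen, and the cycles become almost disconnected from the artificial node.

\begin{lemma}
\label{lem:layers}
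Let $L_1,\dots,L_\ell$ be disjoint sets of $b$ pages each. Suppose that for $a<\ell$ the links from $L_a$ to $L_{a+1}$ have weight $1$ and form a $d$-regular bipartite graph, $d\geq1$. Put $M=b(bd)^{(\ell-1)/2}$ and $V_1=\sum_{i\in L_1}e^{-p_i}$. If $e^{\Phi(p)}\lesssim M^{2\gamma}$, then $Z\lesssim1$ and $W^2\geq UV_1\gtrsim M^2$.
\end{lemma}

\begin{proof}
Let $\pi_a$ be the mean of $p$ on $L_a$. By Jensen's inequality, $U\geq be^{\pi_\ell}$, $V_1\geq be^{-\pi_1}$ and $Z\geq bd\,e^{\pi_a-\pi_{a+1}}$ for $a<\ell$. Multiplying these inequalities gives $UV_1Z^{\ell-1}\geq M^2$. Hence
\[
 ZW^{2\gamma}=e^{\Phi(p)}\lesssim M^{2\gamma}\le W^{2\gamma}Z^{\gamma(\ell-1)}.
\]
As $\gamma(\ell-1)<1$, we get $Z\lesssim1$, and then $UV_1\gtrsim M^2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\alpha\in(1/2,1)$, let $n$ be large enough in terms of $\alpha$, and let $n\le m\le n^2$. Put $N=n\,m^{(\ell-1)/2}$. There is an unweighted graph with $n$ pages, at most $m$ links and a cycle, such that
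\[
 |\lambda_2|\geq1-C/N .
\]
Moreover, there is $p^0$ with $\osc(p^0)\le\ell\log m$ such that $\norm{p^k-p^\infty}_\infty\geq e^{-Ck/N}$ for all $k\geq0$.
\end{theorem}

\begin{proof}
Let $b=\lfloor(n-4)/\ell\rfloor$ and $d=\min(b,\lfloor m/n\rfloor)$. Take layers $L_1,\dots,L_\ell$ as in Lemma~\ref{lem:layers} and two separate cycles of length two, and leave the remaining pages isolated. There are $(\ell-1)bd+4\le nd\le m$ links. Since $b\asymp n$ and $bd\asymp m$, we have $M\asymp N$.

Call $p$ \emph{symmetric} if it has a constant value $\pi_a$ on each $L_a$, with $\pi_{\ell+1-a}=-\pi_a$, a value $\xi$ on the first cycle, the value $-\xi$ on the second, and the value $0$ elsewhere. For such a vector $U=V$. Put $\theta=\gamma Z/W$. The value of $F(p)$ on $L_a$ is
\[
 \frac12\log\frac{de^{\pi_{a-1}}+\theta}{de^{-\pi_{a+1}}+\theta},
\]
where the terms with $\pi_0$ or $\pi_{\ell+1}$ are omitted. Its value on the isolated pages is $0$, and its values on the cycles are $\pm\xi'$, where
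\begin{equation}\label{eq:xi}
 \xi'=\xi-\frac12\log\frac{1+\theta e^\xi}{1+\theta e^{-\xi}} .
\end{equation}
So $F(p)$ is symmetric. If $0<\xi\le1$, then $0<\xi'<\xi$ and $\xi'\geq\xi-\theta\sinh\xi\geq(1-2\theta)\xi$.

Let $p^0$ be the symmetric vector with $\pi_a=(a-\frac{\ell+1}2)\log m$ and $\xi=1$. At $p^0$ we have $Z\le5$ and $W\le3N$. By Lemma~\ref{lem:descent}, all the iterates and their limit satisfy $e^{\Phi}\lesssim M^{2\gamma}$. By Lemma~\ref{lem:layers}, they all satisfy $\theta\lesssim1/N$. Hence, for $n$ large, the value of $p^k$ on the first cycle is at least $e^{-Ck/N}$. The limit is a symmetric fixed point, so its value there is $0$ by \eqref{eq:xi}. This proves the second claim.

Let $\zeta$ be $1$ on the first cycle, $-1$ on the second and $0$ elsewhere. On the line $p^\infty+\xi\zeta$, the number $\theta$ is an even function of $\xi$. Differentiating the formulas above at $\xi=0$ gives $\nabla F(p^\infty)\zeta=\zeta/(1+\theta)$, which proves the first claim.
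\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} and Remark~\ref{rem:TN} determine the worst case.

\begin{corollary}
\label{cor:sharp}
Let $\alpha\notin\{2/3,3/4,4/5\}$, let $n$ be large and let $n\le m\le n^2$. Over the unweighted graphs with $n$ pages, at most $m$ links and at least one cycle,
\[
 \max\frac1{1-|\lambda_2|}\asymp n\,m^{(\ell-1)/2}.
\]
For $\varepsilon\le1/n$, the largest number of iterations needed to reach $\norm{p^k-p^\infty}_\infty\le\varepsilon$, over these graphs and the initial points with $\osc(p^0)\le\ell\log m$, is $\asymp n\,m^{(\ell-1)/2}\log(1/\varepsilon)$. If $1/\gamma$ is not an integer, both statements remain true when the acyclic graphs that have a HOTS vector are included.
\end{corollary}

\begin{remark}
The bound on $|\lambda_2|$ in Theorem~\ref{thm:lower} does not involve the initial point, but the lower bound on the number of iterations uses a nonuniform one. For $\alpha=4/5$ and graphs with a cycle, our bounds differ by a factor $\log^3m$. We do not determine the exact order for $\alpha\in\{2/3,3/4\}$, nor for acyclic graphs when $1/\gamma$ is an integer.
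\end{remark}

\section{The normalized HOTS algorithm}
\label{sec:norm}

Consider an unweighted graph with $n\geq2$ pages. Let $P$ be its adjacency matrix with every nonzero row divided by its sum, and let $v$ be the indicator vector of the pages with no outlink. The normalized HOTS algorithm of \cite[Section~7]{Fercoq} adds a node $o$ that receives a link from these pages and points to every page. It then joins the artificial node to all the nodes. In our notation, it is the effective HOTS algorithm for the matrix
\[
 B=\begin{bmatrix}P&v\\ \mathbf 1^T&0\end{bmatrix}.
\]

\begin{theorem}
\label{thm:norm}
The normalized HOTS algorithm converges for every graph and every $\alpha\in(1/2,1)$. Let $T_n=n^{(\ell+1)/2}$ if $\alpha\notin\{2/3,3/4,4/5\}$, and $T_n=n^2\log^3n$ otherwise. Then $|\lambda_2|\le1-1/(CT_n)$, and for $0<\varepsilon\le1$ we have $\norm{p^k-p^\infty}_\infty\le\varepsilon$ as soon as $k\geq C(\osc(p^0)+T_n\log(n/\varepsilon))$.

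Conversely, for every $\alpha\in(1/2,1)$ and every large $n$, there is a graph with $n$ pages for which $|\lambda_2|\geq1-Cn^{-(\ell+1)/2}$.
\end{theorem}

\begin{proof}
Every row of $B$ has sum at least $1$, so the graph of $B$ has a cycle. If we remove a set of links that meets all the cycles, some node is left with no outlink. The set thus contains a whole row of $B$, and (H) holds. The entries of $B$ sum to $2n$. The upper bounds follow from Theorem~\ref{thm:main} and Remark~\ref{rem:TN}, with $n+1$ nodes and $m=2n$.

For the lower bound, take three disjoint cycles of length two and $b=\lfloor(n-6)/\ell\rfloor$ disjoint paths with $\ell$ pages each. The paths form layers $L_1,\dots,L_\ell$ with $d=1$, so that $M\asymp n^{(\ell+1)/2}$ in Lemma~\ref{lem:layers}. Link the pages of $L_\ell$ and the unused pages to one page of the third cycle. Every page now has exactly one outlink, so all the links of $B$ have weight $1$.

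Put $L_0=\{o\}$, and let $L_{\ell+1}$ be the third cycle. Consider the vector equal to $(a-\frac{\ell+1}2)\log n$ on $L_a$ for $0\le a\le\ell+1$, and to $0$ elsewhere. It increases by at least $\log n$ along every link outside the three cycles. So it has $Z\le8$ and $W\le3n^{(\ell+1)/2}$. Hence $e^{\Phi(p^*)}\lesssim M^{2\gamma}$ at a fixed point $p^*$, and Lemma~\ref{lem:layers} gives $Z\lesssim1$ and $UV_1\gtrsim M^2$ there.

If $i$ and $i'$ form one of the first two cycles, then
\[
 F_i(p)=\frac12\log\frac{e^{p_{i'}}+R_1}{e^{-p_{i'}}+R_2},\qquad R_1=e^{p_o}+\frac{\gamma Z}V,\qquad R_2=\frac{\gamma Z}U .
\]
An automorphism of the graph maps $p^*$ to a fixed point with the same sum of coordinates, hence to $p^*$. So $p^*$ has a common value $\xi$ on these four pages, and the fixed point equation reads $R_1e^{-\xi}=R_2e^{\xi}=\sqrt{R_1R_2}$.

Let $\zeta$ be $1$ on the first cycle, $-1$ on the second and $0$ elsewhere. By the symmetry between the two cycles, $R_1$, $R_2$ and the coordinates of $F$ outside these cycles are even functions of $u$ on the line $p^*+u\zeta$. Therefore
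\[
 \nabla F(p^*)\zeta=\frac{\zeta}{1+\sqrt{R_1R_2}} .
\]
The links from $o$ to $L_1$ give $e^{p_o^*}V_1\le Z$. Thus $R_1R_2\lesssim Z^2/(UV_1)\lesssim M^{-2}$, which proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
J.~M. Altschuler and P.~A. Parrilo, \emph{Near-linear convergence of the Random Osborne algorithm for matrix balancing}, Math. Program., 198 (2023). arXiv:2004.02837.

\bibitem{BBCG}
D.~Bakry, F.~Barthe, P.~Cattiaux and A.~Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures}, Electron. Commun. Probab., 13 (2008), pp.~60--66.

\bibitem{BrinPage}
S.~Brin and L.~Page, \emph{The anatomy of a large-scale hypertextual web search engine}, Computer Networks and ISDN Systems, 30 (1998), pp.~107--117.

\bibitem{CAD}
X.~Cai, J.~M. Altschuler and J.~Diakonikolas, \emph{Near-linear runtime for a classical matrix preconditioning algorithm}, arXiv:2503.16312, 2025.

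\bibitem{Fercoq}
O.~Fercoq, \emph{Convergence of Tomlin's HOTS algorithm}, arXiv:1205.6727, 2012.

\bibitem{He}
K.~He, \emph{Global Sinkhorn convergence and spectral stability of matrix scaling}, arXiv:2611.08963, 2026.

\bibitem{Knight}
P.~A. Knight, \emph{The Sinkhorn--Knopp algorithm: convergence and applications}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~261--275.

\bibitem{Osborne}
E.~E. Osborne, \emph{On pre-conditioning of matrices}, J. ACM, 7 (1960), pp.~338--345.

\bibitem{ORY}
R.~Ostrovsky, Y.~Rabani and A.~Yousefi, \emph{Matrix balancing in $L_p$ norms: a new analysis of Osborne's iteration}, arXiv:1606.08083, 2016.

\bibitem{PP}
E.~Peserico and L.~Pretto, \emph{The rank convergence of HITS can be slow}, arXiv:0807.3006, 2008.

\bibitem{Peyre}
G.~Peyr\'e, \emph{Robust sublinear convergence rates for iterative Bregman projections}, arXiv:2602.01372, 2026.

\bibitem{Polyak}
B.~T. Polyak, \emph{Gradient methods for the minimisation of functionals}, USSR Comput. Math. Math. Phys., 3 (1963), pp.~864--878.

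\bibitem{Tomlin}
J.~A. Tomlin, \emph{A new paradigm for ranking pages on the world wide web}, in Proc. 12th International Conference on World Wide Web, 2003, pp.~350--355.

\end{thebibliography}

\end{document}
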